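# Uniform Improvements on the Convex Surrogate for Inference with Class-Conditional Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression with known class-conditional label noise can be fitted with an unbiased convex surrogate loss or with the more efficient, non-convex likelihood. We ask which other losses can replace the surrogate without harm, whatever the design. We first derive an exact formula for the worst-case variance ratio of two weighted estimators, neither of which need be efficient. The formula extends the Kantorovich inequality, and it implies that any convex loss is worse than any other consistent loss by an unbounded factor on suitable designs. We then show that the M-estimators whose covariance never exceeds that of the surrogate form an explicit one-parameter family, in which only the surrogate is convex. With three or more classes and uniform noise, only the surrogate and the likelihood remain. The efficiency gap can nevertheless be reduced on every design by a convex loss: the convex losses that never lower an eigenvalue of the relative efficiency matrix are exactly the mixtures of the surrogate and the likelihood, up to an explicit mixing weight. Finally, we find the exact worst-case price of convexity and a loss that attains it.

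## 1. Introduction

Binary responses are often recorded with errors whose rates are known. This happens with calibrated diagnostic tests and with randomized response. It also happens in Positive-Unlabeled (PU) learning with known prevalence, where the errors go in one direction only.

Song, Dai, Raskutti and Barber (2020) compare two estimators for logistic regression in this setting. One maximizes the likelihood, which is not concave. The other minimizes a convex, unbiased estimate of the clean logistic loss. They show that the second has the larger asymptotic covariance, and they bound the efficiency gap in terms of the design.

Their comparison involves one convex loss among infinitely many consistent ones. This article asks whether the surrogate was the right choice. Which losses are at least as good as the surrogate on every design, and is any of them convex? We answer this for two meanings of "as good": the variance of every linear contrast, and the spectrum of the relative efficiency matrix.

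### 1.1 Related Work

The unbiased surrogate and its convexity are due to Natarajan et al. (2013). Patrini et al. (2017) call it the backward correction and call the likelihood the forward correction. Losses that combine the two corrections appear in Bacaicoa-Barber and Cid-Sueiro (2025). The representation of consistent losses by a weight function goes back to Savage (1971), and Reid and Williamson (2010) characterize the convex ones. We use these constructions and determine which of them are uniform improvements.

Feng et al. (2024) find the most efficient convex loss for linear regression with a given error density. There the asymptotic covariance is a scalar multiple of a fixed matrix, so one loss is best for all designs. Taheri et al. (2020) optimize over convex losses for binary models with Gaussian features in the proportional regime. We show that under label noise no convex loss is within a constant factor of the best convex loss over all designs.

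The worst-case cost of incorrect weights, measured against the efficient estimator, is classical (Kantorovich, 1948; Tukey, 1948; Bloomfield and Watson, 1975). The closest work on comparing two inefficient estimators is Bryan, Zhou and Li (2024), who characterize the weights that improve on ordinary least squares for every design under scalar criteria such as the generalized variance. We treat the full covariance matrix and its relative spectrum, and we compute the worst-case ratio for any pair of weights. We know of no earlier formula for this ratio.

### 1.2 Our Contributions

We establish the following results on asymptotic covariances in the classical, fixed-dimensional regime:

- An exact formula for the worst-case variance ratio of two losses (Theorem 2). It shows that any two convex losses are incomparable, by factors that grow exponentially with the range of the linear predictor (Corollary 3).
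- A classification of the M-estimators that are never worse than the surrogate (Theorem 4), and a multi-class counterpart (Theorem 7).
- An explicit convex loss that strictly reduces every nonzero efficiency gap, and a classification of the convex losses that improve the whole efficiency spectrum (Theorem 5).
- The exact worst-case price of convexity, with a least favorable design (Theorem 6).

Section 2 describes the model and Section 3 the losses. Section 4 compares losses with one another, and Section 5 compares them with the likelihood. Section 6 treats several classes, and Section 7 concludes. Proofs are in the appendices.

## 2. Problem Setup

Features take values in $\{1\}\times\mathbb R^{p-1}$. The true label $y\in\{0,1\}$ satisfies $\mathbb E[y\mid x]=\mu(x^\top\beta_0)$, where $\mu(t)=e^t/(1+e^t)$. The observed label $z$ is independent of $x$ given $y$, with known rates
$$\rho_0=\mathbb P(z=1\mid y=0),\qquad \rho_1=\mathbb P(z=0\mid y=1),\qquad 0<\rho_0+\rho_1<1 .$$
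The PU case is $\rho_0=0$. Put
$$a=1-\rho_0-\rho_1,\qquad m=\rho_0+a\mu,\qquad T(z)=(z-\rho_0)/a .$$
At $t=x^\top\beta_0$ we have $\mathbb E[z\mid x]=m(t)$ and $\mathbb E[T(z)\mid x]=\mu(t)$. The law of total variance gives
$$\operatorname{Var}(T(z)\mid x)=\mu'(t)\{1+q(t)\},\qquad q=\frac{c_0}{\mu}+\frac{c_1}{1-\mu},\qquad c_j=\frac{\rho_j(1-\rho_j)}{a^2}. \tag{1}$$
The function $q$ is unbounded, and its infimum is $q_*=(\sqrt{c_0}+\sqrt{c_1})^2$.

A *design* consists of a vector $\beta_0$ and a finitely supported distribution of $x$ whose support spans $\mathbb R^p$. Finite support loses no generality. Each comparison below involves finitely many moments, and the mean of an integrable random vector is a finite convex combination of its values.

## 3. Convex and Non-Convex Losses for Inference

### 3.1 Consistent Losses

A *loss with weight* $w$ is a function $\ell(t,z)$ such that
$$\partial_t\ell(t,z)=w(t)\{\mu(t)-T(z)\}, \tag{2}$$
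where $w$ is positive and continuous. We identify losses with proportional weights. The surrogate and the negative log-likelihood,
$$\ell_s=\log(1+e^t)-T(z)t,\qquad \ell_*=-z\log m-(1-z)\log(1-m),$$
have weights $w_s=1$ and $w_*=1/(1+q)$.

For independent observations from a design, minimize $\sum_i\ell(x_i^\top\beta,z_i)$ over a closed ball with $\beta_0$ in its interior. The minimizer is asymptotically normal (van der Vaart, 1998, Theorems 5.7 and 5.23), with covariance
$$\Sigma_w=\mathbb E[w\mu'xx^\top]^{-1}\,\mathbb E[w^2\mu'(1+q)xx^\top]\,\mathbb E[w\mu'xx^\top]^{-1}. \tag{3}$$
The scalar functions are evaluated at $x^\top\beta_0$. We write $\Sigma_s$ and $\Sigma_*$ for the two special cases.

Letting the weight depend on $x$ covers every smooth M-estimator that is consistent on all designs, in the following sense.

**Proposition 1.** *Let $L(\beta;x,z)$ be $C^2$ in $\beta$. Suppose that $\beta_0$ minimizes $\mathbb E_{\beta_0}[L(\beta;x,z)\mid x]$ for all $x$ and $\beta_0$, and that the expected Hessian at $\beta_0$ is nonsingular on every design. Then, for a positive function $w$,*
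$$\nabla_\beta L=w(x,x^\top\beta)\{\mu(x^\top\beta)-T(z)\}x .$$

Theorem 4 allows such weights. Elsewhere, weights depend on $t$ only.

### 3.2 Convex Losses

A loss is *convex* if $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are convex. Since $\mu-T(z)=(m-z)/a$, this means that
$$wm\ \text{ is nondecreasing}\quad\text{and}\quad w(1-m)\ \text{ is nonincreasing}. \tag{4}$$
Using the first condition for $t\ge0$ and the second for $t\le0$, we see that every convex loss satisfies
$$\inf_t w(t)\ge w(0)\min\{m(0),1-m(0)\}>0. \tag{5}$$

Define $h_0=\frac12\log\frac{1-\rho_0}{\rho_1}$ and $h_1=\frac12\log\frac{1-\rho_1}{\rho_0}$, both in $(0,\infty]$. Direct differentiation gives
$$\partial_t\ell_*(t,0)=\mu(t)-\mu(t-2h_0),\qquad \partial_t\ell_*(t,1)=\mu(t)-\mu(t+2h_1). \tag{6}$$
Hence the likelihood satisfies (4) exactly on the interval from $-h_1$ to $h_0$.

### 3.3 Partial Corrections

For $\theta>-q_*$ let
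$$w_\theta=\frac1{\theta+q},\qquad\text{and put } w_\infty=1 .$$
Thus $\theta=1$ gives the likelihood and $\theta=\infty$ gives the surrogate. Intermediate values correct part of the noise by unbiased estimation and the rest by likelihood.

To see this, let $\theta\ge1$ and $Q_\theta(u)=u(1-u)+\theta^{-1}\{c_0(1-u)+c_1u\}$. By (1), the roots of $Q_1$ are $T(0)$ and $T(1)$. Since $Q_\theta$ is a convex combination of $Q_1$ and $u(1-u)$, it has roots $u_0\in[T(0),0]$ and $u_1\in[1,T(1)]$. The noise can therefore be generated in two binary stages $y\to y'\to z$, with
$$\mathbb E[u_{y'}\mid y]=y,\qquad \mathbb E[T(z)\mid y']=u_{y'}.$$
The negative log-likelihood of $y'$ has derivative $\theta w_\theta(\mu-u_{y'})$. Replacing $u_{y'}$ by its unbiased estimate $T(z)$ gives the loss with weight $w_\theta$.

### 3.4 Notation

We write $r=w/w_*$ for the ratio of a weight to the efficient weight, and $v=1/r$. In particular $r_s=1+q$. The Loewner order is $\preceq$, and $\mathcal C(Z)$ is the column space of $Z$.

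The *canonical efficiencies* $1\ge e_1(w)\ge\dots\ge e_p(w)>0$ are the eigenvalues of $\Sigma_*^{1/2}\Sigma_w^{-1}\Sigma_*^{1/2}$. The *efficiency gap* is $1-e_p(w)$. For the surrogate, this is the relative $\ell_2$ difference studied by Song et al. (2020, Section 4.1).

For $\tau>0$, let $\mathcal D_\tau$ be the set of designs with $|x^\top\beta_0|\le\tau$ on their support.

## 4. Comparison of Two Losses over All Designs

### 4.1 The Worst-Case Variance Ratio

Define
$$\Lambda_\tau(w_1,w_2)=\sup_{\mathcal D_\tau}\ \sup_{c\ne0}\ \frac{c^\top\Sigma_{w_1}c}{c^\top\Sigma_{w_2}c}.$$
In this subsection and its proofs, $w_1$ and $w_2$ denote arbitrary weights. The supremum reduces to a convex problem in two real variables.

**Theorem 2.** *For $p\ge4$,*
$$\Lambda_\tau(w_1,w_2)=1+\inf_{\alpha,\gamma}\ \max_{|t|\le\tau}\ \frac{\{\alpha v_1(t)-\gamma v_2(t)-2\}^2}{4\{\alpha v_1(t)-1\}}, \tag{7}$$
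*where $\alpha>\max_{|t|\le\tau}r_1(t)$ and $\gamma\in\mathbb R$. The same value is the supremum over $\mathcal D_\tau$ of the ratio $\operatorname{tr}\Sigma_{w_1}/\operatorname{tr}\Sigma_{w_2}$ of asymptotic mean squared errors. The upper bound holds for every $p$.*

The proof, in Appendix A.3, applies equally to weighted least squares with unequal variances. Suppose that $1\le r_1\le\kappa$ on $[-\tau,\tau]$. Taking $\alpha=\kappa+1$ and $\gamma=0$ gives the Kantorovich bound
$$\Lambda_\tau(w_1,w_*)\le\frac{(\kappa+1)^2}{4\kappa}. \tag{8}$$

**Corollary 3.** *Let $p\ge4$. Let $w_1$ be the weight of a convex loss, and let $w_2$ be any weight not proportional to $w_1$. There are constants $C_1,C_2>0$ such that, for all large $\tau$,*
$$\Lambda_\tau(w_1,w_2)\ge C_1\Lambda_\tau(w_1,w_*)\qquad\text{and}\qquad \Lambda_\tau(w_1,w_2)\ge C_2e^\tau .$$

In the worst case, a convex loss therefore loses as much to any competitor as it loses to the likelihood, up to a constant. Of two different convex losses, each is arbitrarily worse than the other on some design. This holds even if their weights differ by less than one percent everywhere.

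### 4.2 Losses That Are Never Worse Than the Surrogate

**Theorem 4.** *Let $p\ge3$, and allow the weight to depend on $x$ as in Proposition 1. Then $\Sigma_w\preceq\Sigma_s$ on every design if and only if $w$ is a constant multiple of $w_\theta$ for some*
$$\frac{1-q_*}{2}\le\theta\le\infty .$$
*The surrogate is the only convex member of this family. On every design,*
$$\Sigma_*\preceq\Sigma_{w_\theta}\preceq\Sigma_{w_{\theta'}}\preceq\Sigma_s\qquad\text{for }1\le\theta\le\theta'\le\infty .$$

The proof is in Appendix A.5. The uniform improvements consist of the chain of partial corrections and a bounded continuation of that chain past the likelihood.

The conclusion about convexity needs the linear predictor to be unrestricted. For fixed $\tau$, we have $\theta w_\theta\to1$ in $C^1[-\tau,\tau]$ as $\theta\to\infty$, so (4) holds on this interval for large $\theta$. Extending $w_\theta$ by constants gives a convex loss that is never worse than the surrogate on $\mathcal D_\tau$.

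## 5. Efficiency of Convex Losses Relative to the Likelihood

### 5.1 A Convex Loss with a Smaller Gap on Every Design

The answer changes if we compare canonical efficiencies and allow their directions to move. Let
$$\ell_\varepsilon=(1-\varepsilon)\ell_s+\varepsilon\ell_*,\qquad \varepsilon_*=\min\{e^{-2h_j}:h_j<\infty\}.$$
For symmetric noise at rate $\rho$ we have $\varepsilon_*=\rho/(1-\rho)$. In the PU case, $\varepsilon_*=\rho_1$.

**Theorem 5.**

1. *For $0\le\varepsilon\le1$, the loss $\ell_\varepsilon$ is convex if and only if $\varepsilon\le\varepsilon_*$.*
2. *On every design, each canonical efficiency of $\ell_\varepsilon$ is either identically one or strictly increasing in $\varepsilon\in[0,1)$.*
3. *Let $p\ge4$. If a convex loss satisfies $e_j(w)\ge e_j(w_s)$ for all $j$ on every design, then it is $\ell_\varepsilon$ for some $\varepsilon\in[0,\varepsilon_*]$.*

The proof is in Appendix B.1. It follows that $\ell_{\varepsilon_*}$ is the unique best convex loss among those that never lower a canonical efficiency. It needs no tuning. Whenever the surrogate is inefficient, $\ell_{\varepsilon_*}$ has a strictly smaller efficiency gap and asymptotic confidence ellipsoids of strictly smaller volume.

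This is compatible with Corollary 3. A long, thin ellipsoid can shrink along its axes and also rotate slightly, and its projection on a fixed direction can then become much longer.

### 5.2 The Price of Convexity

Consider the weight that follows the likelihood wherever the likelihood is convex:
$$w_\dagger(t)=\begin{cases}
w_*(-h_1)\dfrac{1-m(-h_1)}{1-m(t)},&t<-h_1,\\[6pt]
w_*(t),&-h_1\le t\le h_0,\\[2pt]
w_*(h_0)\dfrac{m(h_0)}{m(t)},&t>h_0 .
\end{cases}$$
In each tail, the loss for one label continues along its tangent, and (2) determines the loss for the other. Tangent extension is a familiar device (Huber, 1964; Menon et al., 2020). Put $h=\min(h_0,h_1)$ and
$$\kappa_\tau=\frac{\cosh h+\cosh\{\max(\tau-h,0)\}}{\cosh h+1},\qquad P_\tau=\frac{(\kappa_\tau+1)^2}{4\kappa_\tau}.$$

**Theorem 6.** *The loss with weight $w_\dagger$ is convex, and $\Sigma_{w_\dagger}\preceq P_\tau\Sigma_*$ on $\mathcal D_\tau$ for every $\tau$. For $p\ge3$ and every $\tau$, there are a design in $\mathcal D_\tau$ and a vector $c\neq0$ such that every convex loss satisfies*
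$$c^\top\Sigma_wc\ge P_\tau\,c^\top\Sigma_*c .$$

The proof is in Appendix B.2. Thus $P_\tau$ is the worst-case price of convexity even if the loss is chosen with knowledge of the design, and one loss attains it for all $\tau$. For $\rho_0=\rho_1=0.1$ and $\tau=5$, we get $P_\tau\approx3.00$. The corresponding worst-case ratio for the surrogate is about $4.06$.

## 6. Extension to More Than Two Classes

Encode $k+1$ classes by the origin and the coordinate vectors of $\mathbb R^k$. The linear predictor is now $t\in\mathbb R^k$, and
$$\mu_j=\frac{e^{t_j}}{1+\sum_le^{t_l}},\qquad V(\mu)=\operatorname{diag}(\mu)-\mu\mu^\top .$$
With known probability $\rho\in(0,1)$, the label is replaced by a uniformly random class. Put $b=1/(1-\rho)$ and $\bar\mu=\mathbf 1/(k+1)$. Then $T(z)=\bar\mu+b(z-\bar\mu)$ has conditional mean $\mu$ and conditional covariance
$$V_*(\mu)=b^2\,V\big(\bar\mu+(\mu-\bar\mu)/b\big).$$

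We consider consistent losses in Savage's form,
$$\ell_\phi(t,z)=-\phi(\mu)-\nabla\phi(\mu)^\top\{T(z)-\mu\},$$
where $\phi$ is $C^3$ on the open simplex with positive definite Hessian. Let $W=(\nabla^2\phi)^{-1}$. The surrogate has $W=V$, and the likelihood has $W=V_*$.

**Theorem 7.** *Let $k\ge2$. The asymptotic covariance of $\ell_\phi$ is at most that of the surrogate, on every design in every dimension, if and only if $W$ is a positive multiple of $V$ or of $V_*$.*

The proof is in Appendix C. Dominance again forces $W$ to be a linear combination of $V$ and $V_*$. With three or more classes, a nontrivial combination is never the inverse of a Hessian.

## 7. Conclusion

No other convex loss matches the unbiased surrogate on every contrast and every design, even up to a constant factor. The uniform improvements are non-convex and form a single explicit family. The efficiency gap itself can always be reduced without losing convexity, by adding a fixed multiple of the likelihood loss.

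These results concern a single, fixed loss. They do not restrict two-stage procedures that estimate the efficient weights from a pilot fit. We leave open the classification of convex losses that are required to improve only the smallest canonical efficiency.

## Appendix A. Proofs for Results in Sections 3 and 4

### A.1 Proof of Proposition 1

Fix $x$, and write $L_z=L(\cdot;x,z)$ and $D=L_0-L_1$. The first-order condition, applied at every $\beta$, gives $\nabla L_0=m(x^\top\beta)\nabla D$. Hence $\nabla L_z=(m-z)\nabla D$.

Differentiating shows that $m'\,\nabla D\,x^\top$ is symmetric. So $\nabla D$ is parallel to $x$, and $D$ is a function of $x^\top\beta$. Since $m-z=a\{\mu-T(z)\}$, the gradient has the stated form.

The conditional expected Hessian is $w\mu'xx^\top$, so $w\ge0$. A design with exactly $p$ support points, one of which is $x$, shows that $w\ne0$. ∎

### A.2 Reduction to Weighted Least Squares

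Let a design put mass $\pi_i$ on $x_i$, and let $t_i=x_i^\top\beta_0$ and $\iota=\mu'/(1+q)$. Let $Z$ have rows $\sqrt{\pi_i\iota(t_i)}\,x_i^\top$, and let $R$ be diagonal with the values of $r$ at the support points. Then (3) becomes
$$\Sigma(R)=(Z^\top RZ)^{-1}Z^\top R^2Z(Z^\top RZ)^{-1},\qquad \Sigma_*=(Z^\top Z)^{-1}. \tag{9}$$
Put $U=Z(Z^\top Z)^{-1/2}$, and let the columns of $N$ be an orthonormal basis of $\mathcal C(Z)^\perp$. Define
$$K(R)=N^\top RU(U^\top RU)^{-1},$$
which is unchanged when $R$ is rescaled. Parts (a) and (b) of the next lemma are standard least squares algebra (see Rao, 1967).

**Lemma 8.** *For any positive definite $R$, the matrix $K=K(R)$ has the following properties.*

- *(a) $\Sigma_*^{-1/2}\Sigma(R)\Sigma_*^{-1/2}=I+K^\top K$.*
- *(b) $K=-(N^\top R^{-1}N)^{-1}N^\top R^{-1}U$, and $UK^\top=N-R^{-1}N(N^\top R^{-1}N)^{-1}$.*
- *(c) For $s>0$, the matrix $K(R+sI)$ has the same rank as $K$, and each of its nonzero singular values is strictly smaller than the corresponding one of $K$.*

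*Proof.* We have $UU^\top+NN^\top=I$. Inserting this identity in the middle of $U^\top R^2U$ gives (a). Inserting it in $N^\top R^{-1}RU=0$ gives the first formula in (b), and the second follows from $UU^\top=I-NN^\top$. For (c), put $A=U^\top RU$. Then $K(R+sI)=KA(A+sI)^{-1}$, and $A(A+sI)^{-1}$ is invertible with norm less than one. ∎

If $Z$ is square, every loss is efficient. In general $Z$ is constrained, because the design must contain the intercept and the linear predictor. The next lemma removes this constraint.

**Lemma 9.** *Let $t_1,\dots,t_n\in[-\tau,\tau]$, and let $Z_0$ be an $n\times l$ matrix of rank $l\le p-2$. There are designs in $\mathcal D_\tau$, indexed by $\eta\in(0,1)$, on which every $\Sigma_w$ is block diagonal with two blocks. The last block is given by (9) with $Z=Z_0$ and $R=\operatorname{diag}(r(t_i))$. For each $w$, the canonical efficiencies of the first block tend to one as $\eta\to0$.*

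*Proof.* Take $\beta_0=(0,1,0,\dots,0)^\top$. Let $u_i$ be the $i$th row of $Z_0$ multiplied by $\{n/(\eta\iota(t_i))\}^{1/2}$. Put mass $\eta/(2n)$ on each point $(1,t_i,0,\dots,0,\pm u_i)$. Divide the remaining mass equally among $p-l$ fixed, linearly independent feature vectors whose last $l$ coordinates vanish and whose second coordinate is in $[-\tau,\tau]$.

The signs cancel the off-diagonal blocks, and the last block is as stated. The first block converges to that of a design with square $Z$. ∎

### A.3 Proof of Theorem 2

Let $F$ be the infimum in (7).

*Upper bound.* Fix a design and a contrast $c$. Put $b_j=R_jZ(Z^\top R_jZ)^{-1}c$, so that $c^\top\Sigma_{w_j}c=\|b_j\|^2$. Write $b=b_2$ and $d=b_1-b_2$. Since $Z^\top d=0$ and $R_j^{-1}b_j\in\mathcal C(Z)$,
$$\sum v_1(b+d)d=0,\qquad \sum v_2\,bd=0, \tag{10}$$
where products are coordinatewise and sums run over the support points. For any admissible $\alpha,\gamma$, (10) gives
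$$\begin{aligned}
\|b+d\|^2-\|b\|^2&=-\sum\big\{(\alpha v_1-1)d^2+(\alpha v_1-\gamma v_2-2)bd\big\}\\
&\le\sum\frac{(\alpha v_1-\gamma v_2-2)^2}{4(\alpha v_1-1)}\,b^2 .
\end{aligned}$$
Hence $\Lambda_\tau\le1+F$.

Let $\Lambda'$ be the supremum of the trace ratio. Clearly $\Lambda'\le\Lambda_\tau$, and a design with square $Z$ gives $\Lambda'\ge1$. It remains to prove that $1+F\le\Lambda'$.

*Solutions of (10) come from designs.* Suppose that finitely many points $t_i\in[-\tau,\tau]$ and vectors $b\ne0$ and $d$ satisfy (10). Put $b_1=b+d$ and $b_2=b$. Let the columns of $Z_0$ be a basis of the span of $R_1^{-1}b_1$ and $R_2^{-1}b_2$.

By (10), $Z_0^\top b_1=Z_0^\top b_2=:c$. This vector is nonzero because $b^\top R_2^{-1}b>0$. Since $b_j\in\mathcal C(R_jZ_0)$, we get $b_j=R_jZ_0(Z_0^\top R_jZ_0)^{-1}c$. Lemma 9 therefore gives a design and a contrast with variance ratio $\|b+d\|^2/\|b\|^2$.

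We may choose the basis so that $c$ is the last coordinate vector. Multiplying the last feature by a factor that tends to zero makes this coordinate dominate both traces. Thus
$$\|b+d\|^2\le\Lambda'\|b\|^2 . \tag{11}$$

*Separation.* We argue as in the S-procedure (Pólik and Terlaky, 2007). Fix $\lambda>\Lambda'-1$. Let $\mathcal H\subset\mathbb R^3$ be the convex hull of the compact set of vectors
$$\big(v_1(t)(b+d)d,\ \ v_2(t)bd,\ \ 2bd+d^2-\lambda b^2\big),$$
where $|t|\le\tau$ and $b,d$ are scalars with $b^2+d^2=1$.

We claim that $\mathcal H$ misses the ray $\{(0,0,s):s\ge0\}$. Otherwise, by homogeneity, there would be vectors $b,d$, not both zero, satisfying (10) and $\|b+d\|^2\ge(1+\lambda)\|b\|^2$. If $b=0$, then (10) forces $d=0$. If $b\ne0$, then (11) is violated. This proves the claim.

Strict separation now gives $\alpha,\gamma\in\mathbb R$ and $\zeta\ge0$ such that
$$\zeta(2bd+d^2-\lambda b^2)-\alpha v_1(t)(b+d)d+\gamma v_2(t)bd<0$$
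for all $|t|\le\tau$ and $(b,d)\ne0$. Taking $d=0$ shows that $\zeta>0$, so we may set $\zeta=1$. Negative definiteness of this quadratic form means that
$$\alpha v_1>1,\qquad(\alpha v_1-\gamma v_2-2)^2<4\lambda(\alpha v_1-1)$$
on $[-\tau,\tau]$. Hence $F\le\lambda$, and we let $\lambda\downarrow\Lambda'-1$. ∎

### A.4 Proof of Corollary 3

Let $M_\tau=\max_{|t|\le\tau}r_1(t)$ and $\omega=\inf w_1$, which is positive by (5). Since $r_1=w_1(1+q)$,
$$v_1\le1/\omega,\qquad M_\tau\ge\omega\max(c_0,c_1)e^\tau .$$
By (8), $\Lambda_\tau(w_1,w_*)\le M_\tau/\omega$.

Choose $t',t''$ at which $v_1/v_2$ takes different values. Then
$$\delta=\min_{s\in\mathbb R}\ \max_{t\in\{t',t''\}}|v_1(t)-sv_2(t)|>0 .$$
Take $\tau\ge\max(|t'|,|t''|)$ so large that $M_\tau\ge4/\delta$. For every admissible $\alpha,\gamma$, the maximum in (7) is at least
$$\frac{\omega(\delta\alpha-2)^2}{4\alpha}\ge\frac{\omega\delta^2}{16}M_\tau .$$
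Both assertions follow. ∎

### A.5 Proof of Theorem 4

*Sufficiency and monotonicity.* The weight $w_\theta$ has $v=1+(\theta-1)v_s$, where $v_s=1/(1+q)$. Put $D=N^\top R_s^{-1}N$ and $C=N^\top R_s^{-1}U$. By Lemma 8(b),
$$K_s^\top K_s=C^\top D^{-2}C,\qquad K_\theta^\top K_\theta=C^\top g_\theta(D)C,\qquad g_\theta(d)=\Big\{\frac{\theta-1}{1+(\theta-1)d}\Big\}^2 .$$
Every eigenvalue $d$ of $D$ lies in $(0,1/(1+q_*)]$. As $\theta$ runs from $1$ to $\infty$, $g_\theta(d)$ increases from $0$ to $d^{-2}$. For $(1-q_*)/2\le\theta<1$ we have $(1-\theta)d\le1/2$, so again $g_\theta(d)\le d^{-2}$. Lemma 8(a) gives the covariance inequalities.

For finite $\theta$ we have $\inf w_\theta=0$, so the loss is non-convex by (5).

*Necessity on $p+1$ points.* Fix $\beta_0$ with a nonzero slope vector, and regard $v$ and $v_s$ as functions of $x$. Take a design on $p+1$ points in general position, meaning that any $p$ of them are linearly independent. They satisfy a relation $\sum_i\eta_ix_i=0$ with every $\eta_i\ne0$. The matrix $N$ is then a unit vector with
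$$N_i\propto\eta_i/\sqrt{\pi_i\iota(t_i)} .$$

The matrices $K$ and $K_s$ are row vectors. So $K^\top K\preceq K_s^\top K_s$ implies $K=sK_s$ for some $|s|\le1$. Put $\bar v=\sum_iN_i^2v(x_i)$, and define $\bar v_s$ likewise. Lemma 8(b) gives
$$1-v(x_i)/\bar v=s\{1-v_s(x_i)/\bar v_s\}\qquad\text{for every }i .$$
Consequently $v=\alpha+\gamma v_s$ on the support, with
$$\alpha=(1-s)\bar v\ge0,\qquad \alpha+2\gamma\bar v_s=(1+s)\bar v\ge0 . \tag{12}$$

*The coefficients do not depend on the support.* Choose $x',x''$ with $v_s(x')\ne v_s(x'')$. These two points determine $\alpha$ and $\gamma$. If $x$ is off the line through them, then $x,x',x''$ extend to $p+1$ points in general position, because $p\ge3$. So $v(x)=\alpha+\gamma v_s(x)$. Repeating the argument with $x''$ moved slightly off that line covers the remaining points.

Every $x$ belongs to a set of $p+1$ points in general position on which $v_s$ is not constant. As the mass at $x$ tends to zero, $\bar v_s\to v_s(x)$. Therefore (12) gives
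$$\alpha\ge0,\qquad\alpha+\frac{2\gamma}{1+q_*}\ge0 . \tag{13}$$

*The coefficients do not depend on $\beta_0$.* We have shown that
$$1/w(x,t)=\alpha\{1+q(t)\}+\gamma\qquad\text{whenever }t=x^\top\beta_0 . \tag{14}$$
If $\beta_0$ and $\beta_0'$ have linearly independent slopes, then for each $t$ some $x$ satisfies $x^\top\beta_0=x^\top\beta_0'=t$. Since $q$ is not constant, the two parameters have the same $(\alpha,\gamma)$. Any two nonzero slopes are each independent of some third slope, so $(\alpha,\gamma)$ is constant. By adjusting the intercept, we obtain (14) for all $(x,t)$.

If $\alpha=0$, the loss is the surrogate. Otherwise $w\propto w_\theta$ with $\theta=1+\gamma/\alpha$, and (13) gives $\theta\ge(1-q_*)/2$. ∎

## Appendix B. Proofs for Results in Section 5

### B.1 Proof of Theorem 5

*Part 1.* By (6), the second derivatives of $\ell_\varepsilon$ for $z=0$ and $z=1$ are
$$\mu'(t)-\varepsilon\mu'(t-2h_0)\qquad\text{and}\qquad\mu'(t)-\varepsilon\mu'(t+2h_1).$$
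A subtracted term is zero if its $h_j$ is infinite. For finite $h$ we have $\sup_t\mu'(t\pm2h)/\mu'(t)=e^{2h}$, because $|(\log\mu')'|\le1$ with equality in the limits $t\to\pm\infty$. The claim follows.

*Part 2.* The loss $\ell_\varepsilon$ has $r=1+(1-\varepsilon)q$, which is proportional to $q+1/(1-\varepsilon)$. Increasing $\varepsilon$ adds a positive constant to this function. Lemma 8(a) and (c) give the claim.

*Part 3.* Take finitely many points $t_i$ on which $r_s$ is not constant, and let $Z_0$ have rows $(1,r_s(t_i))$. By Lemma 8(a), the problem with matrix $Z_0$ has a canonical efficiency equal to one exactly when $R$ maps some nonzero vector of $\mathcal C(Z_0)$ into $\mathcal C(Z_0)$. The surrogate has this property, since $R_s$ maps the first column to the second.

On the designs of Lemma 9, it follows that $e_{p-1}(w_s)\to1$ as $\eta\to0$. By hypothesis $e_{p-1}(w)\to1$ as well. The last block does not depend on $\eta$, so it must have an efficiency equal to one for $w$ too. Thus there is a nonzero vector $(a_1,a_2,a_3,a_4)$ such that
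$$r\,(a_1r_s+a_2)=a_3r_s+a_4 \tag{15}$$
at all the $t_i$. The solutions of (15) form a nonzero subspace of $\mathbb R^4$ for every finite set of points. Choosing a finite set that minimizes its dimension gives a nonzero solution valid on all of $\mathbb R$.

The ratio $r/r_s=w$ is bounded below by (5), and $r_s$ is unbounded. Dividing (15) by $rr_s$ and letting $r_s\to\infty$ gives $a_1=0$. Then $a_2\ne0$, since $r_s$ is not constant. Hence $r=\alpha r_s+\gamma$, and $\alpha>0$ by (5).

Suppose that $\gamma<0$. Then $R_s\propto R+|\gamma|I$. By Lemma 8(c), $e_p(w)<e_p(w_s)$ on any design where the surrogate is inefficient. Such a design exists by Lemma 9, applied to $Z_0=(1,1)^\top$ at two points with different values of $r_s$. This is a contradiction, so $\gamma\ge0$.

The loss is therefore $\ell_\varepsilon$ with $\varepsilon=\gamma/(\alpha+\gamma)$, and Part 1 gives $\varepsilon\le\varepsilon_*$. ∎

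### B.2 Proof of Theorem 6

The weight $w_\dagger$ is continuous. It satisfies (4) on the middle interval by (6), and on the outer intervals because $m$ is increasing. So its loss is convex.

For finite $h_0$, (6) shows that $w_*m$ is proportional to
$$\mu(t)-\mu(t-2h_0)=\frac{\sinh h_0}{\cosh h_0+\cosh(t-h_0)} .$$
By (4), every convex loss therefore satisfies
$$\frac{r(t)}{r(h_0)}\ge\frac{\cosh h_0+\cosh(t-h_0)}{\cosh h_0+1}\qquad\text{for }t\ge h_0, \tag{16}$$
with equality for $w_\dagger$. The same argument with $w(1-m)$ gives the same bound for $r(-t)/r(-h_1)$, with $h_1$ in place of $h_0$.

For fixed $t$, the right side of (16) decreases in $h_0\in(0,t]$. Hence $1\le r_\dagger\le\kappa_\tau$ on $[-\tau,\tau]$, and (8) gives the upper bound.

If $\tau\le h$, then $P_\tau=1$ and the lower bound follows from Lemma 8(a). Otherwise suppose that $h=h_0$, the other case being symmetric. Apply Lemma 9 with $(t_1,t_2)=(h,\tau)$ and $Z_0=(\sqrt{\kappa_\tau},1)^\top$. With $u=r(\tau)/r(h)$, the variance of the last coefficient relative to the likelihood is
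$$\frac{(\kappa_\tau+1)(\kappa_\tau+u^2)}{(\kappa_\tau+u)^2}.$$
This expression increases for $u\ge1$ and equals $P_\tau$ at $u=\kappa_\tau$. By (16), every convex loss has $u\ge\kappa_\tau$. ∎

## Appendix C. Proof of Theorem 7

The gradient of $\ell_\phi$ in $t$ is $VW^{-1}\{\mu-T(z)\}$. Put $\Omega=V^{-1}WV^{-1}$ and $\Omega_*=V^{-1}V_*V^{-1}$. The asymptotic covariance has the form (9), where the blocks of $Z$ and the diagonal blocks of $R$ are
$$\sqrt{\pi_i}\,x_i^\top\otimes\Omega_*^{-1/2}\qquad\text{and}\qquad\Omega_*^{1/2}\Omega^{-1}\Omega_*^{1/2},$$
evaluated at $t_i$. The likelihood has $R=I$, so sufficiency follows from Lemma 8(a). We prove necessity in three steps.

*Step 1: a linear relation.* Take a finite set of predictors that affinely spans $\mathbb R^k$. List each predictor twice, with signs $\eta_i=1$ and $\eta_i=-1$. Choose the columns of the feature matrix to be a basis of $\eta^\perp$ that begins with the intercept and the $k$ coordinates of the predictors. Use equal masses.

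Then $\mathcal C(N)$ consists of the vectors with blocks $\eta_i\Omega_*(t_i)^{1/2}u$, for $u\in\mathbb R^k$. Dominance gives $\mathcal C(K^\top)\subseteq\mathcal C(K_s^\top)$. By Lemma 8(b),
$$\mathcal C(R^{-1}N)\subseteq\mathcal C(N)+\mathcal C(R_s^{-1}N).$$
Reading this block by block, we find $k\times k$ matrices $A$ and $B$ such that
$$\Omega=\Omega_*A+V^{-1}B \tag{17}$$
at the chosen predictors. The solutions $(A,B)$ form a nonempty affine space for every finite set. As in Appendix B.1, one pair satisfies (17) everywhere.

*Step 2: the coefficients are scalars.* Let $g_1,\dots,g_k$ be the coordinate vectors, $g_0=\mathbf 1$ and $\mu_0=1-\sum_{j\ge1}\mu_j$. Then $V^{-1}=\sum_{j=0}^kg_jg_j^\top/\mu_j$.

Let $\mu$ approach a relative interior point of the facet $\mu_j=0$. Since $V_*$ is positive definite on the closed simplex, $\mu_j^2\Omega_*$ tends to a positive multiple of $g_jg_j^\top$. Also $\mu_j^2V^{-1}\to0$. The symmetry of $\Omega$ in (17) makes $g_jg_j^\top A$ symmetric, so $g_j$ is an eigenvector of $A^\top$. As this holds for $g_0,\dots,g_k$, we get $A=\alpha I$.

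It follows that $V^{-1}B$ is symmetric. The same argument with $\mu_jV^{-1}\to g_jg_j^\top$ gives $B=\gamma I$. Hence $W=\alpha V_*+\gamma V$.

*Step 3: integrability.* Put $\nu=\mu-\bar\mu$, and write $V=S+L(\nu)-\nu\nu^\top$ with $S$ positive definite and $L$ linear. Then
$$W=a_0S+a_1L(\nu)-a_2\nu\nu^\top,\qquad a_j=\alpha b^{2-j}+\gamma .$$
Let $DW[\cdot]$ denote the directional derivative in $\mu$. Since $W^{-1}=\nabla^2\phi$, the vector
$$DW[Wu]\,u'=-W\,\nabla^3\phi[Wu,Wu']$$
is symmetric in $u$ and $u'$. Its antisymmetrization is a polynomial in $\nu$ whose linear part is $a_1^2E-a_0a_2F$, where
$$E=L(L(\nu)u)u'-L(L(\nu)u')u,\qquad F=(\nu^\top u')Su-(\nu^\top u)Su' .$$
This linear part must vanish. The matrix $V$ is itself an inverse Hessian and has $a_0=a_1=a_2=1$, so $E=F$. For $k\ge2$, $F$ is not identically zero. Therefore
$$0=a_0a_2-a_1^2=\alpha\gamma(b-1)^2 .$$
Since $b>1$, either $\alpha=0$ or $\gamma=0$. The remaining coefficient is positive because $W$ is positive definite. ∎
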